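# The worst-case cost of retards in bound constrained quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive algorithm of Bielschowsky, Friedlander, Gomes, Martínez and Raydan minimizes a quadratic on a box by running an unconstrained method in the current face until the objective decreases. We bound its cost when that method is a gradient method with retards of at most $m$ steps. Consider normalized convex problems on a cube of fixed dimension $n\ge6$. In the worst case over problems and retards, the number of gradient steps needed to reduce the projected gradient to $\varepsilon$ lies between $\varepsilon^{-(4m^2+1)}$ and $\varepsilon^{-(4m^2+O(m^{3/2}))}$, up to factors independent of $\varepsilon$. With steepest descent or conjugate gradients, the number is $O(1/\varepsilon)$. The lower bound comes from separable problems in five variables, and for $m=1$ it holds for the Barzilai-Borwein method itself. The additional test that gives identification under dual degeneracy doubles both exponents. For uniformly random retards, in a dimension that grows with $1/\varepsilon$, we obtain a lower bound of order $\varepsilon^{-(4m^2+1)/2}$ on the expected cost.

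**Key words.** Quadratic programming, active set methods, gradient with retards, Barzilai-Borwein method, worst-case complexity.

**AMS subject classifications.** 65K10, 90C20, 90C60

## 1 Introduction

Large quadratic programs with bounds are often solved one face at a time. An unconstrained method works on the free variables, and a test on the gradient decides when to release active constraints. Bielschowsky, Friedlander, Gomes, Martínez and Raydan [4] gave a scheme of this kind whose convergence theory covers many inner methods at once. For convex problems they used, among others, the Barzilai-Borwein method [3, 12] and the gradient methods with retards [11], which take the exact steplength of one of the last $m+1$ points. These methods are not monotone, so the scheme lets them run until a lower value appears. In the experiments of [4] they performed comparably to conjugate gradients.

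We ask how far the convergence theorems of [4] can be made quantitative. The closest earlier results are the following.

(a) On unconstrained strictly convex quadratics, the Barzilai-Borwein method converges [16], and does so R-linearly [10]. If $\kappa$ is the condition number, Li and Sun [14] obtained the factor $1-1/\kappa$, and Yang and Yuan [17] the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [13] found open sets of problems on which convergence is not superlinear.

(b) Safeguarded Barzilai-Borwein steps are studied in [6, 18]. Complexity bounds for active set methods that enforce descent by line searches are given in [5].

(c) Dai and Fletcher [9] showed that projecting every Barzilai-Borwein step on the box can produce a cycle. This cannot happen in the scheme of [4].

The results in (a) suggest that a retard is, at worst, about as slow as steepest descent. On a box, however, the quadratic of a face may have a very distant minimizer, or none, and bounds in terms of $\kappa$ then say little. Steepest descent and conjugate gradients still reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps in fixed dimension. We show that retards behave very differently. For convex problems, normalized as in Section 2, and in exact arithmetic, we prove:

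(1) For a suitable sequence of retards bounded by $m$, one iteration of the algorithm can take $c\,\varepsilon^{-(4m^2+1)}$ gradient steps while the error exceeds $\varepsilon$. Five variables suffice. For the Barzilai-Borwein method the bound is $c\,\varepsilon^{-5}$.

(2) For all retards bounded by $m$, a visit to a face lasts at most $C\varepsilon^{-(4m^2+O(m^{3/2}))}$ steps while the internal gradient at the iterates has norm at least $\varepsilon$. Here $C$ depends only on $m$. Thus the exponent in (1) is sharp to leading order in $m$.

(3) In fixed dimension $n\ge 6$, bounds of the same form hold for the total cost of reducing the projected gradient to $\varepsilon$. The test introduced in [4] for dual degenerate problems doubles both exponents.

(4) With the random retards tested in [4], the expected cost can be as large as $c\,\varepsilon^{-(4m^2+1)/2}$ if the dimension is allowed to grow.

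We know of no earlier bound for this algorithm with retards that is independent of the conditioning.

Section 2 describes the algorithm. Section 3 proves the upper bound within a face, and Section 4 constructs the examples. Section 5 treats the whole algorithm, with and without the degeneracy test. Section 6 contains conclusions and open questions.

## 2 The model algorithm

The problem is
$$\text{Minimize } \Psi(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}, \tag{2.1}$$
where $H$ is symmetric positive semidefinite. Its optimal value is $\Psi^*$, and all norms are Euclidean. We call (2.1) *normalized* if $\|H\|\le1$ and $\operatorname{diam}\Omega\le1$. This can always be arranged by scaling. The class $\mathcal P_n$ consists of the normalized problems in which $\Omega$ is a cube of side $n^{-1/2}$, each with an initial point $x^0\in\Omega$ such that $\|\nabla\Psi(x^0)\|\le1$.

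Let $F_I$ be the open face containing $x$, and $[F_I]$ its affine hull. Let $\bar g_P(x)$ and $\bar g_I(x)$ be the projections of $-\nabla\Psi(x)$ on the tangent cone of $\Omega$ at $x$ and on the subspace parallel to $F_I$, respectively. The chopped gradient is $\bar g_I^C=\bar g_P-\bar g_I$. Finally, $\Phi(x)$ minimizes $\Psi$ on the feasible part of the ray from $x$ along $\bar g_I^C(x)$.

**Algorithm 2.1** ([4]). Let $0<\eta<1$ and $\delta\ge0$. Given $x^k\in F_I$ with $\bar g_P(x^k)\ne0$:

*Step 1.* If
$$\|\bar g_I^C(x^k)\|>\eta\|\bar g_P(x^k)\| \tag{2.2}$$
and
$$\Psi(\Phi(x^k))<\Psi(x^k)-\delta\|\bar g_I(x^k)\|, \tag{2.3}$$
take $x^{k+1}=\Phi(x^k)$ and end the iteration.

*Step 2.* Run the inner method until it gives $z\in[F_I]$ with $\Psi(z)<\Psi(x^k)$. If $z\in\bar F_I$, take $x^{k+1}=z$ and end the iteration.

*Step 3.* Take any $x^{k+1}\in\bar F_I\setminus F_I$ with $\Psi(x^{k+1})<\Psi(x^k)$.

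For $\delta=0$ this is Algorithm 2.1 of [4]. For $\delta>0$ it is their Algorithm 3.1, designed for dual degeneracy. By [4, Lemma 2.1], on $\mathcal P_n$ condition (2.2) implies
$$\Psi(x^k)-\Psi(\Phi(x^k))\ge\min\Big\{\frac{\eta\|\bar g_P(x^k)\|}{2\sqrt n},\ \frac{\eta^2\|\bar g_P(x^k)\|^2}{2}\Big\}. \tag{2.4}$$

A *visit* is a maximal sequence of consecutive executions of Step 2 in one face. Let $z^0$ be the iterate at which a visit starts, $Q$ the restriction of $\Psi$ to $[F_I]$, and $\hat H$ its Hessian. Fix $m\ge1$. A gradient method with retards takes the *inner steps*
$$z^{j+1}=z^j-\alpha_jg^j,\qquad g^j=\nabla Q(z^j),\qquad \alpha_j=\frac1{a_{\nu(j)}},\qquad a_j=\frac{(g^j)^T\hat Hg^j}{\|g^j\|^2}, \tag{2.5}$$
where $\max\{0,j-m\}\le\nu(j)\le j$. The Barzilai-Borwein method is $\nu(j)=\max\{0,j-1\}$.

We call $z^j$ a *record* if $Q(z^j)<Q(z^i)$ for all $i<j$. In particular, $z^0$ is a record. Following [4, Section 4], each execution of Step 2 continues (2.5) up to the next record. The stored steplengths are kept throughout the visit, since discarding them at each record would give steepest descent. If $a_j=0$ is encountered, one last step along $-g^j$ gives an infeasible record and ends the visit. We measure cost in inner steps, each of which needs one product with $\hat H$.

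As in Akaike [1], we represent gradients by measures. Let $\mu_j$ give each eigenvalue of $\hat H$ the squared norm of the corresponding component of $g^j$. Its total mass is $N_j=\|g^j\|^2$, its mean is $a_j$, and
$$d\mu_{j+1}=(1-\lambda/a_{\nu(j)})^2\,d\mu_j. \tag{2.6}$$
So $d\mu_j=P_j^2\,d\mu_0$, where $P_j(\lambda)=\prod_{i<j}(1-\alpha_i\lambda)$. Writing $Q_j=Q(z^j)$ and diagonalizing $\hat H$, we get
$$2(Q_i-Q_j)=\int\frac{P_i^2-P_j^2}{\lambda}\,d\mu_0,\qquad \|z^j-z^0\|^2=\int\Big(\frac{1-P_j}{\lambda}\Big)^2d\mu_0. \tag{2.7}$$
Both integrands are polynomials, and this defines them at $\lambda=0$.

For comparison, we record what a standard argument gives for monotone inner methods.

**Proposition 2.1** *Let (2.1) be normalized. Suppose that Step 2 always returns $z$ with $\Psi(z)\le\Psi(x^k)-\frac12\|\bar g_I(x^k)\|^2$, as one step of steepest descent or conjugate gradients does.*

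*(a) A visit contains at most $4/\varepsilon+2$ consecutive iterations with $\|\bar g_I(x^k)\|\ge\varepsilon$.*

*(b) On $\mathcal P_n$ with $\delta=0$, an iterate with $\|\bar g_P\|\le\varepsilon$ is found in $O(1/\varepsilon)$ iterations, for fixed $n$ and $\eta$.*

**Proof.** Suppose that nonnegative numbers satisfy $\Delta_j-\Delta_{j+1}\ge c\max\{\Delta_j,\varepsilon\}^2$ for $j<T$. Then $\Delta_j\le1/(cj)$, and at most $1/(c\varepsilon)$ steps remain once $\Delta_j\le\varepsilon$. Hence $T\le2/(c\varepsilon)+1$.

For (a), let $\Delta$ be the excess of $\Psi$ over its value at the last iterate considered. Convexity gives $\Delta\le\|\bar g_I\|$, so we may take $c=1/2$.

For (b), let $\Delta=\Psi-\Psi^*$, so that $\Delta\le\|\bar g_P\|\le2$. By (2.2) and (2.4), each iteration that avoids Step 3 lowers $\Psi$ by at least a constant times $\|\bar g_P\|^2$. At most $n$ consecutive iterations use Step 3. $\square$

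In Sections 3 and 4, the positive constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $m$. We put
$$d=4m^2+1,\qquad p=\big(1+\sqrt{2m+2}\big)^2 .$$
Note that $(p+2)^2=4m^2+O(m^{3/2})$.

## 3 The length of a visit to a face

The main task is to bound the steplengths. We begin by bounding the growth of the gradient. Negative values of $\lambda$ are allowed, because the lemma will also be applied to a reflected spectrum.

**Lemma 3.1** *Let $\mu_0,\dots,\mu_t$ be nonzero finite measures on $[-1,1]$, with masses $N_j$ and means $a_j$. Suppose that (2.6) holds and $a_{\nu(j)}\ge\rho$ for all $j<t$, where $0<\rho\le1$. Put $N_j^-=\mu_j([-1,0))$ and $C_0=3\sqrt{2m+2}$. Then*
$$N_t\le C_0\,\rho^{-p}(N_k+N_t^-)\qquad(0\le k\le t).$$

**Proof.** Let $q=1+1/\sqrt{2m+2}$, so that $q<2$ and $p=2q(m+1)+q/(q-1)$. For each integer $j$, let
$$\gamma_j=\min\big(\{1\}\cup\{a_{\nu(i)}\mid 0\le i<t,\ \nu(i)\ge j\}\big).$$
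This sequence is nondecreasing, lies in $[\rho,1]$, and has $\gamma_t=1$. For $0\le j<t$ we have $a_{\nu(j)}\ge\gamma_{j-m}$, and $\gamma_j=a_j$ whenever $\gamma_j<\gamma_{j+1}$. Define
$$V_j(x)=\int(x-\lambda)_+\,d\mu_j=(x-a_j)N_j+\int(\lambda-x)_+\,d\mu_j .$$

The second expression shows that $V_j(x)/(x-a_j)$ is nonincreasing for $x>a_j$. Hence, with $r_j=\gamma_{j+1}/\gamma_j$, Bernoulli's inequality gives
$$V_j(q\gamma_{j+1})\le\frac{qr_j-1}{q-1}\,V_j(q\gamma_j)\le r_j^{q/(q-1)}\,V_j(q\gamma_j). \tag{3.1}$$
When $r_j=1$, this holds trivially.

Next let $b_j=\gamma_{j+1}/\gamma_{j-m}\ge1$. For $0\le\lambda\le q\gamma_{j+1}$,
$$|1-\lambda/a_{\nu(j)}|\le\max\{1,\,qb_j-1\}\le b_j^{\,q}.$$
On $[-1,0)$ we have $\mu_{j+1}\ge\mu_j$ and $q\gamma_{j+1}-\lambda\le3$. Therefore
$$V_{j+1}(q\gamma_{j+1})\le b_j^{2q}\,V_j(q\gamma_{j+1})+3(N_{j+1}^--N_j^-). \tag{3.2}$$

We combine (3.1) and (3.2) for $k\le j<t$. Since $\prod r_j\le\rho^{-1}$ and $\prod b_j\le\rho^{-(m+1)}$, we obtain
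$$V_t(q)\le\rho^{-p}\big(V_k(q\gamma_k)+3N_t^-\big).$$
Finally, $V_t(q)\ge(q-1)N_t$ and $V_k(q\gamma_k)\le3N_k$. $\square$

The next lemma limits how completely the upper part of the spectrum can be removed. It uses Lemma 3.1 twice, which is why the exponent is quadratic in $m$.

**Lemma 3.2** *In Lemma 3.1, suppose also that the measures are supported in $[0,1]$, and that $t\ge1$, $N_0\le1$ and $a_t\le\rho/4$. Then*
$$a_t\ge c\,\rho\,(\rho^{p+1}N_t)^{p+1}.$$

**Proof.** Choose $k<t$ so that $a_k=\max_{j<t}a_{\nu(j)}$. No step increases the mass of $[0,\rho/2]$. So, by Markov's inequality,
$$\mu_k([0,\rho/2])\ge\mu_t([0,\rho/2])\ge N_t/2.$$
Put $\zeta=\rho N_t/(8N_k)\le1/4$ and $y=a_k+\zeta$. Then
$$\int(\lambda-a_k)_+\,d\mu_k=\int(a_k-\lambda)_+\,d\mu_k\ge\rho N_t/4=2\zeta N_k .$$
The left side is at most $\zeta N_k+\mu_k((y,1])$. Hence $y<1$ and
$$\mu_k((y,1])\ge\zeta N_k. \tag{3.3}$$

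Let $\tilde\mu_j$ be the image of $P_j(y)^{-2}\mu_j$ under $\lambda\mapsto y-\lambda$. It is supported in $[-1,1]$ and has mean $y-a_j$. The identity
$$\frac{1-\lambda/a}{1-y/a}=1-\frac{y-\lambda}{y-a}$$
shows that the $\tilde\mu_j$ satisfy (2.6) with the same retards. The means used are at least $\zeta$. By (3.3), $\zeta\tilde N_k\le\tilde N_k^-\le\tilde N_t^-$. So Lemma 3.1 yields $\tilde N_t\le2C_0\zeta^{-p-1}\tilde N_t^-$. Consequently,
$$a_t\ge y\,\frac{\mu_t((y,1])}{N_t}\ge\frac{\rho\,\zeta^{p+1}}{2C_0}.$$
Lemma 3.1, applied to $\mu_0,\dots,\mu_k$, gives $N_k\le C_0\rho^{-p}$. Thus $\zeta\ge\rho^{p+1}N_t/(8C_0)$, and the result follows. $\square$

Now let $z^0,\dots,z^T$, with $T\ge1$, be generated by (2.5), where $\hat H$ is positive semidefinite and $\|\hat H\|\le1$. We assume that
$$\|z^j-z^0\|\le1\quad\text{and}\quad\|g^j\|\ge\varepsilon\qquad\text{for every record } z^j,\ j\le T. \tag{3.4}$$
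Nothing is assumed about the other points. No $g^j$ vanishes, since the first minimizer of $Q$ in the sequence would be a record. The first step is an exact line search, so $z^1$ is a record and
$$\varepsilon\le\|g^0\|\le a_0\le1. \tag{3.5}$$

**Lemma 3.3** *Under (3.4), $a_j\ge c\,\varepsilon^{(p+2)^2}$ for all $j\le T$.*

**Proof.** Let $a_t$ be the smallest of the $a_j$. By (3.5) we may suppose that $t\ge1$. Let $\rho=\min_{j<t}a_{\nu(j)}\ge a_t$, and let $\ell<t$ be a step of length $1/\rho$. Let $z^k$ be the last record with $k\le t$, so that $Q_k\le Q_t$. Write $\tau=\lambda/\rho$. For $\tau\le2$, $|P_j(\lambda)|$ is nonincreasing in $j$. For $\tau>2$, we have $1/\lambda\le\lambda/(4\rho^2)$.

These two facts, with (2.7) and $\lambda\le1$, give
$$0\ge2(Q_k-Q_t)\ge N_k-N_t-\frac{a_tN_t}{4\rho^2}.$$
Hence
$$\varepsilon^2\le N_t\Big(1+\frac{a_t}{4\rho^2}\Big). \tag{3.6}$$

If $i\le\ell$ and $\tau\le2$, then $P_t^2\le(1-\tau)^2P_i^2$, and so $(P_i^2-P_t^2)/\lambda\ge(2-\tau)P_t^2/\rho$. Since $\int(2-\tau)_+\,d\mu_t\ge N_t$, it follows that
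$$2(Q_i-Q_t)\ge\frac{N_t}{\rho}-\frac{a_tN_t}{4\rho^2}>0\qquad(i\le\ell).$$
Therefore $k>\ell$. For $\tau\le3/2$ this gives $1-P_k\ge1-|1-\tau|\ge\tau/3$. Moreover,
$$\mu_0([0,3\rho/2])\ge\mu_t([0,3\rho/2])\ge N_t/3.$$
By (2.7) and (3.4),
$$1\ge\|z^k-z^0\|^2\ge\frac{N_t}{27\rho^2}. \tag{3.7}$$

If $a_t\ge\rho^2/4$, then (3.6) and (3.7) give $\varepsilon^2\le27\rho^2+27a_t/4\le115\,a_t$, which suffices. Otherwise they give $N_t\ge16\varepsilon^2/17$ and $\rho\ge\varepsilon/6$. Then Lemma 3.2 applies and gives the exponent $1+(p+3)(p+1)=(p+2)^2$. $\square$

It remains to pass from steplengths to the number of steps. The first half of the next proof is a quantitative form of the sweep through the spectrum used in [2, 10, 16].

**Theorem 3.1** *Under (3.4), in every dimension and for all retards bounded by $m$,*
$$T\le C\,\varepsilon^{-(p+2)^2-3}.$$

**Proof.** Let $a=c\,\varepsilon^{(p+2)^2}$ be the bound of Lemma 3.3, with $c\le1/2$. By Lemma 3.1, $N_j\le C_0a^{-p}$ for all $j$. Put $M_j=\mu_j([0,a/2])$, which is nonincreasing in $j$. Call $j$ *quiet* if
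$$N_j\le\max\{10M_j,\ a\varepsilon^2/4\}.$$

Consider an interval of indices none of which is quiet, and let
$$T_0=\lceil a^{-1}\log(40C_0a^{-p-1}\varepsilon^{-2})\rceil.$$
Suppose that the steps of the interval, from index $i$ on, have $a_{\nu(j)}\ge r\ge a$. Each of them multiplies the mass of $(a/2,3r/2]$ by at most $(1-a/2)^2\le e^{-a}$. For $j\ge i+T_0$ in the interval, that mass is at most $a\varepsilon^2/40<N_j/10$. Since also $M_j<N_j/10$, we get $a_j\ge\frac45\cdot\frac32r=\frac65r$.

Thus the steps from $i+T_0+m$ on have $a_{\nu(j)}\ge\frac65r$. We can start this argument with $r=a$, and no $a_j$ exceeds 1. So the interval has length $O(a^{-1}\log^2(1/a))$.

Now let $z^i$ be a record, and let $j\ge i+1+20/a$ be quiet. For $\lambda\le a/2$ and every $k$,
$$(P_k^2-P_{k+1}^2)/\lambda=\alpha_k(2-\alpha_k\lambda)P_k^2\ge P_k^2 .$$
Splitting (2.7) at $a/2$, we obtain
$$2(Q_i-Q_j)\ge\big[M_i+(j-i-1)M_j\big]+\big[N_i-M_i-2N_j/a\big]\ge\varepsilon^2/2 .$$
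Hence the best value of $Q$ falls by at least $\varepsilon^2/4$ every $O(a^{-1}\log^2(1/a))$ steps. By convexity, (3.4) and (3.5), it falls by at most 1 in total. So $T=O(\varepsilon^{-2}a^{-1}\log^2(1/a))$, which implies the claim. $\square$

## 4 Examples of slow descent

We say that Algorithm 2.1 *stalls for $J$ steps at level $\varepsilon$* if some execution of Step 2 takes at least $J$ inner steps, and all iterates produced before that execution are interior points of $\Omega$ with
$$\|\bar g_I\|>\varepsilon\qquad\text{and}\qquad\Psi-\Psi^*>\varepsilon .$$
The chopped gradient vanishes at interior points. So this property does not depend on $\eta$, $\delta$ or the implementation of Step 3.

The examples work as follows. A steplength of order $1/\varepsilon$, used $m+1$ times, inflates one component of the gradient. The Rayleigh quotient then approximates the corresponding eigenvalue so well that $m$ uses of it almost remove that component. This produces a steplength of order $\varepsilon^{-d}$. Used at once, it would give an infeasible record and end the visit. Used one step late, it raises $\Psi$ and excites components of small curvature, which are slow to remove. Tracking orders of magnitude in this way goes back to the two-dimensional analysis of [3]; see also [7, 8].

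Let $s$ be a large parameter, and put
$$S=s^d,\qquad t=2m+2,\qquad R=10^7 .$$
Write $\langle\lambda\rangle$ for the unit mass at $\lambda$. Let $h\in[5,7]$ and $\xi\in[0,1]$. Let $\sigma$ be a finitely supported probability measure on $\{0\}\cup[R/S,1)$ such that
$$\sigma(\{0\})\ge\tfrac12,\qquad \beta:=S\int\lambda\,d\sigma\le1,\qquad\int\lambda^2d\sigma\le R/S^2. \tag{4.1}$$
Define
$$\mu_0=\sigma+\frac1s\langle1\rangle+\frac1{S(6s)^{t}}\langle3\rangle+\frac{\xi}{S\,(h(h-1)s)^{t}}\langle h\rangle. \tag{4.2}$$

We use one variable for each atom. The matrix $H$ is diagonal and lists the positions of the atoms, $b$ lists the square roots of their masses, and $z^0=x^0=0$. The box will be chosen later. The first retards are
$$\begin{gathered}\nu(j)=0\ \ (j\le m),\qquad\nu(m+1)=1,\qquad\nu(j)=m+1\ \ (m+2\le j<t),\\ \nu(t)=m+2,\qquad\nu(t+1)=t,\qquad\nu(t+2)=t+1.\end{gathered} \tag{4.3}$$
They are bounded by $m$, and for $m=1$ they are those of the Barzilai-Borwein method.

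The atom at 0 never changes. So every $a_j$ lies strictly below the largest point of the support, whose mass therefore stays positive. In particular $a_j>0$ for all $j$, however (4.3) is continued.

**Lemma 4.1** *As $s\to\infty$, the following hold uniformly in $\sigma$, $h$ and $\xi$.*

*(a) $\alpha_j\sim s$ for $j\le m$, and $\alpha_j\to1$ for $m<j\le t$.*

*(b) Up to factors $1+o(1)$, the masses of $\mu_{t+1}$ at $1$, $3$ and $h$ are $s^{2-4m}/S$, $4/S$ and $(h-1)^2\xi/S$. Moreover,*
$$Sa_t=\beta+4+h\xi+o(1),\qquad Sa_{t+1}=\beta+12+h(h-1)^2\xi+o(1). \tag{4.4}$$

*(c) $\Psi(z^{t+2})>\Psi(z^{t+1})$, and $\|z^j\|=O(s)$ for every $j\le t+1$ with $\Psi(z^j)\le0$.*

**Proof.** We argue by induction on $j\le t+1$. If the steps before $j$ are as in (a), the coefficients of $P_j$ are $O(s^{m+1})$. So $|P_j^2-1|\le Cs^t\lambda$ on $[0,1]$. Since $s^t=o(S)$, (4.1) gives
$$\int P_j^2\,d\sigma=1+o(1),\qquad S\int\lambda P_j^2\,d\sigma=\beta+o(1).$$
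The masses of $\mu_j$ at 3 and $h$ are $O(1/S)$. Thus, if $w_j$ is the mass at 1,
$$a_j=\frac{w_j+O(1/S)}{w_j+1+o(1)}.$$
It follows that $1-1/a_j\sim-1/w_j$ whenever $w_j\sim s^e$ with $e\ge-1$.

Starting from $w_0=1/s$ and following (4.3), we now find the steplengths in (a), together with
$$w_j\sim s^{2j-1}\ \ (j\le m+1),\qquad w_{m+2}\sim s^{2m-1},$$
$$w_t\sim s^{2m-1-2m(2m+1)}=1/S,\qquad w_{t+1}\sim s^{-2(2m-1)}/S.$$
For $\lambda\in\{3,h\}$, part (a) gives $P_t(\lambda)^2\sim(\lambda(\lambda-1)s)^t$. So the masses of $\mu_t$ at 3 and $h$ are $(1+o(1))/S$ and $(1+o(1))\xi/S$. Step $t$ multiplies them by $4+o(1)$ and $(h-1)^2+o(1)$. This proves (b).

By (4.4), $a_{t+1}>2a_t$ for large $s$. Hence
$$\Psi(z^{t+2})-\Psi(z^{t+1})=N_{t+1}\,\frac{a_{t+1}-2a_t}{2a_t^2}>0 .$$

For $j\le t+1$ we have $(1-P_j)/\lambda=O(s)+O(s^{m+1})\lambda$ on $[0,1]$. By (4.1), the coordinates of $z^j$ that belong to $\sigma$ have total norm $O(s)$. Those belonging to 3 and $h$ are $O(1)$. If $\Psi(z^j)\le0$, the remaining coordinate $y$ satisfies $y^2/2-|y|/\sqrt s\le O(s)$. So $y=O(\sqrt s)$. $\square$

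The next lemma supplies the box and the scaling.

**Lemma 4.2** *For large $s$ there is a box, independent of the retards after (4.3), with the following property. If $\Psi(z^j)>0$ for $t+3\le j\le J$, then on the normalized problem Algorithm 2.1 stalls for $J-t-1$ steps at level $c/s$. If $n=5$, this problem can be taken in $\mathcal P_5$.*

**Proof.** Let $Z$ be the set of points $z^j$ with $j\le t+1$ and $\Psi(z^j)\le0$. By Lemma 4.1(c) and the hypothesis, $Z$ contains all records up to index $J$.

Take the box centered at 0 with half-widths $\max_{z\in Z}|z_i|+s/\sqrt n$, and add $s$ to the half-width of the variable with eigenvalue 0. Since $Z$ has at most $t+2$ points, each of norm $O(s)$, the diameter is at most $D=Cs$. If $n=5$, enlarge the box to a cube of diameter $D$, increasing $C$ if necessary.

The points of $Z$ are interior. In the variable with eigenvalue 0, the function $\Psi$ is linear, with slope at least $1/\sqrt2$. So on $Z$ we have $\|\nabla\Psi\|\ge1/\sqrt2$ and $\Psi-\Psi^*\ge s/\sqrt2$.

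Replace $\Psi(x)$ by $\Psi(Dx)/(7D^2)$ and $\Omega$ by $\Omega/D$. This normalizes the problem and only rescales the sequence (2.5). Both lower bounds become of order $1/s$, and the initial gradient has norm $O(1/s)$. $\square$

We need a way to check the hypothesis of Lemma 4.2. For $j\ge t+3$, write
$$P_j(\lambda)=(1-\lambda/a_t)(1-\lambda/a_{t+1})\,U_j(\lambda),\qquad U_j(0)=1.$$
By (4.4), $a_t$ and $a_{t+1}$ lie in $[3/S,300/S]$ for large $s$. So each of the first two factors has modulus at least $S\lambda/600$ when $\lambda\ge R/S$.

By (2.7), $2\Psi(z^j)=\int\lambda^{-1}(P_j^2-1)\,d\mu_0$. The atom at 0 contributes at least $-4S/3-2|U_j'(0)|$. Also, $\int_{\lambda>0}\lambda^{-1}d\mu_0\le S/R+1$. Therefore
$$2\Psi(z^j)\ge\frac{S^4}{600^4}\int\lambda^3U_j^2\,d\sigma-2|U_j'(0)|-2S. \tag{4.5}$$

In the next lemma and the two theorems that follow it, we take
$$\sigma=(1-1/R)\langle0\rangle+(1/R)\langle R/S\rangle. \tag{4.6}$$
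Then $n=5$, and (4.1) holds with $\beta=1$.

**Lemma 4.3** *Let $\sigma$ be given by (4.6), let $B\ge1$, and put $J=\lfloor S/(4BR)\rfloor$. If $s$ is large and $\alpha_j\le B$ for $t+3\le j<J$, then $\Psi(z^j)>0$ for $t+3\le j\le J$.*

**Proof.** The steplengths that occur in $U_j$ have sum
$$|U_j'(0)|\le O(s)+S/(4R)\le S/(2R).$$
Hence $U_j(R/S)\ge1/2$. Since $R^2/600^4>770$, the right side of (4.5) is at least $770S/4-3S>0$. $\square$

**Theorem 4.1** *For each $m\ge1$ there is a sequence of retards bounded by $m$ with the following property. For every small $\varepsilon$, there is a problem in $\mathcal P_5$ with diagonal Hessian on which Algorithm 2.1 stalls for $c\,\varepsilon^{-(4m^2+1)}$ steps at level $\varepsilon$.*

**Proof.** Take $h=6$ and $\xi=1$, and continue (4.3) with $\nu(j)=j$ for $j\ge t+3$. Let
$$v_j=\|Hg^j-a_jg^j\|/\|g^j\|,$$
so that $v_j^2$ is the variance of $\mu_j/N_j$. By Lemma 4.1(b), the masses of $\mu_{t+3}$ at 3 and 6 are of exact order $S^3$, and the remaining mass is $o(S^3)$. So $v_{t+3}\ge c$.

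The variance does not decrease under steepest descent [1]. Indeed, for $j\ge t+3$ we have $g^{j+1}\perp g^j$ and $Hg^j=a_j(g^j-g^{j+1})$. Hence $v_j\|g^j\|=a_j\|g^{j+1}\|$, and
$$v_{j+1}\|g^{j+1}\|\,\|g^j\|\ge|(g^j)^T(H-a_{j+1}I)g^{j+1}|=a_j\|g^{j+1}\|^2=v_j\|g^{j+1}\|\,\|g^j\| .$$
Since $v_j^2\le6a_j$, all steplengths from index $t+3$ on are bounded by a constant. Now apply Lemmas 4.3 and 4.2, with $s$ a suitable multiple of $1/\varepsilon$. $\square$

For the Barzilai-Borwein method we cannot choose the later retards. Instead we tune $h$ and $\xi$ so that the method approaches its known slow orbit, on which two eigenvalues carry equal mass [7, 14]. That orbit is unstable, so a fixed point argument is needed.

**Theorem 4.2** *For every small $\varepsilon$, there is a problem in $\mathcal P_5$ with diagonal Hessian on which Algorithm 2.1, with the Barzilai-Borwein method, stalls for $c\,\varepsilon^{-5}$ steps at level $\varepsilon$.*

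**Proof.** Here $t=4$ and $S=s^5$. Take $\xi=\xi_0s^{-15}$, with $\xi_0$ in a fixed compact subset of $(0,\infty)$. All estimates below are uniform in $h$ and $\xi_0$. By (4.4), $Sa_4\to5$ and $Sa_5\to13$.

Starting from Lemma 4.1(b), and recalling that step $j$ uses $a_{j-1}$, we compute the following table from left to right. Powers of $s$ denote exact orders. Throughout the table, the total mass outside $\{1,3\}$ is $O(1)$.

| $j$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|
| mass at 1 | $s^3$ | $s^{13}$ | $s^{13}$ | $s^{13}$ | $s^9$ | $s^{-3}$ | $s^{-7}$ | $s^{-7}$ |
| mass at 3 | $s^5$ | $s^{15}$ | $s^{11}$ | $s^7$ | $s^7$ | $s^7$ | $s^7$ | $O(s^{-7})$ |
| limit of $a_j$ | 3 | 3 | 1 | 1 | 1 | 3 | 3 | |
| distance to the limit | $s^{-2}$ | $s^{-2}$ | $s^{-2}$ | $s^{-6}$ | $s^{-2}$ | $O(s^{-7})$ | $O(s^{-7})$ | |

Let $L_j=\mu_j(\{0,R/S\})$ and $y_j=\mu_j(\{h\})$. The same computation gives
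$$L_{13}\to L^*:=1-\frac1R+\frac1R\Big(\frac R5-1\Big)^2\Big(\frac R{13}-1\Big)^2$$
and
$$y_{13}\to\xi_0\,\varphi(h),\qquad\varphi(h):=(h-1)^8\Big(\frac h3-1\Big)^6\Big(\frac{h^2}{65}\Big)^2 .$$

For $\theta$ in the square $\Theta=[-\frac14,\frac14]^2$, choose
$$h=3+3e^{-\theta_1}\in(5,7),\qquad\xi_0=L^*e^{\theta_2}/\varphi(h).$$
Since $0<a_j<h$, the numbers
$$r_j=\log\frac{a_j}{h-a_j},\qquad f_j=r_{j+1}-r_j+2r_{j-1}$$
are continuous functions of $\theta$. By construction, $(r_{12},r_{13})=\theta+o(1)$ uniformly on $\Theta$.

We claim that there is $\omega=\omega(s)\to0$, independent of $\theta$ and of $j\ge13$, such that
$$|r_i|\le\tfrac14\ \text{ for }12\le i\le j\quad\Longrightarrow\quad|f_j|\le\omega. \tag{4.7}$$
Indeed, the hypothesis gives $a_i>2$ for $12\le i\le j$. So, up to index $j+1$, the masses at 1 and 3 stay $O(s^{-7})$ and $1/2\le L_i\le L_{13}$. For $i=j,j+1$ it follows that
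$$e^{r_i}=\frac{\int\lambda\,d\mu_i}{\int(h-\lambda)\,d\mu_i}=\frac{y_i+o(1)}{L_i+o(1)}.$$
In particular, $y_j$ is bounded away from 0 and $\infty$. Finally, $y_{j+1}=e^{-2r_{j-1}}y_j$ and $L_{j+1}=(1+O(1/S))L_j$. This proves (4.7).

The vectors $v_j=(r_{j-1},r_j)^T$ satisfy
$$v_{j+1}=Gv_j+\begin{pmatrix}0\\f_j\end{pmatrix},\qquad G=\begin{pmatrix}0&1\\-2&1\end{pmatrix}.$$
Both eigenvalues of $G$ have modulus $\sqrt2$, so $\sum_{i\ge1}\|G^{-i}\|<\infty$. Let $\tilde f_j$ be $f_j$ truncated to $[-\omega,\omega]$. Put $J=\lceil S\rceil$ and
$$\tilde v_j=-\sum_{i=j}^{J}G^{\,j-i-1}(0,\tilde f_i)^T\qquad(13\le j\le J+1).$$
Then $\tilde v_j=O(\omega)$ and $\tilde v_{j+1}=G\tilde v_j+(0,\tilde f_j)^T$.

The map $\theta\mapsto\theta-v_{13}(\theta)+\tilde v_{13}(\theta)$ is continuous and uniformly $o(1)$. For large $s$ it maps $\Theta$ into itself, so Brouwer's theorem gives a $\theta$ with $v_{13}=\tilde v_{13}$. For this $\theta$, induction using (4.7) shows that $f_j=\tilde f_j$ and $v_{j+1}=\tilde v_{j+1}$ for $13\le j\le J$.

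Hence $a_j>2$ for $12\le j\le J$. Together with the table, this gives $\alpha_j\le2$ for $7\le j\le J$. Lemmas 4.3 and 4.2 complete the proof. $\square$

With more variables, the stall occurs for every continuation of (4.3). We use Chebyshev nodes, as in the classical lower bounds for Krylov methods [15].

**Theorem 4.3** *Let $m\ge1$, and let the $\nu(j)$ be independent and uniform on $\{\max\{0,j-m\},\dots,j\}$. For every small $\varepsilon$, there is a normalized problem with $n=O(\varepsilon^{-d/2})$ on which Algorithm 2.1 stalls for $c\,\varepsilon^{-d/2}$ steps at level $\varepsilon$, with probability at least $(m+1)^{-(2m+4)}$. Hence the expected number of inner steps needed to reach $\Psi-\Psi^*\le\varepsilon$, or $\|\bar g_P\|\le\varepsilon$, is at least a constant times $\varepsilon^{-(4m^2+1)/2}$.*

**Proof.** The retards begin with (4.3) with at least the stated probability. Assume that they do. Let $K=\lfloor\frac12\sqrt{S/R}\rfloor$ and
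$$\lambda_i=\sin^2\frac{(2i-1)\pi}{4K}\ \ge\ \frac{i^2}{4K^2}\ \ge\ \frac{Ri^2}{S}\qquad(1\le i\le K).$$
Let $\sigma$ have mass $R^2/(2S^3\lambda_i^3)$ at $\lambda_i$, and the rest of its mass at 0. For $k=0,1,2$,
$$\sum_i\lambda_i^k\,\sigma(\{\lambda_i\})\le\frac{R^{k-1}}{2S^k}\sum_i i^{2k-6}\le\frac{R^{k-1}}{S^k}.$$
So (4.1) holds.

Let $t+3\le j\le K$ and $Y=\sum_iU_j(\lambda_i)^2$. Expand $U_j(\lambda)=\sum_{k<K}c_kT_k(1-2\lambda)$ in Chebyshev polynomials. Discrete orthogonality gives $Y=K(c_0^2+\frac12\sum_{k\ge1}c_k^2)$. By $U_j(0)=1$ and the Cauchy-Schwarz inequality,
$$1\le\max_{[0,1]}U_j^2\le2Y.$$
Markov's inequality for polynomials then gives
$$|U_j'(0)|\le2K^2\max_{[0,1]}|U_j|\le4K^2Y\le SY/R.$$
By (4.5), $2\Psi(z^j)\ge(385-2/R-4)\,SY>0$. Now apply Lemma 4.2 with $J=K$. $\square$

**Remark**

For fixed $\varepsilon$, each of these stalls follows from finitely many strict inequalities between continuous functions of the data. It therefore persists under sufficiently small perturbations within the class of convex problems. In particular, $H$ may be taken positive definite.

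## 5 The whole algorithm and the case of dual degeneracy

Consider the number of inner steps that Algorithm 2.1 takes before producing an iterate with $\|\bar g_P\|\le\varepsilon$. Let $W(\varepsilon)$ be its supremum over $\mathcal P_n$, over all retards bounded by $m$, and over all implementations of Step 3.

**Theorem 5.1** *Let $m\ge1$, $n\ge6$, $0<\eta<1$ and $\delta\ge0$. Put $\chi=1$ if $\delta=0$, and $\chi=2$ if $\delta>0$. There are $c,C>0$, depending only on $m,n,\eta,\delta$, such that for all small $\varepsilon$,*
$$c\,\varepsilon^{-\chi(4m^2+1)}\ \le\ W(\varepsilon)\ \le\ C\,\varepsilon^{-\chi((p+2)^2+5)} .$$
*Both exponents are $\chi\,(4m^2+O(m^{3/2}))$. For $m=1$, the lower bound holds for the Barzilai-Borwein method.*

**Proof.** We begin with the upper bound. Consider the iterations before the first iterate with $\|\bar g_P\|\le\varepsilon$. By convexity, $\Psi(x^0)-\Psi^*\le1$. So, by (2.4), only $O(\varepsilon^{-2})$ of them take $x^{k+1}=\Phi(x^k)$. Every other change of face lowers the dimension. Hence there are $O(\varepsilon^{-2})$ visits.

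Suppose that Step 2 is executed at $x^k$. If (2.2) fails, then $\|\bar g_I(x^k)\|\ge\sqrt{1-\eta^2}\,\varepsilon$. If (2.2) holds, then (2.3) fails, and (2.4) gives $\delta>0$ and $\delta\|\bar g_I(x^k)\|\ge c\,\varepsilon^2$. In both cases $\|\bar g_I(x^k)\|\ge c\,\varepsilon^\chi$.

If a visit contributes more than $T$ inner steps, every record among $z^0,\dots,z^T$ is such an iterate $x^k$. So (3.4) holds with $c\,\varepsilon^\chi$ in place of $\varepsilon$. By Theorem 3.1, each visit contributes $O(\varepsilon^{-\chi((p+2)^2+3)})$ steps. This proves the upper bound.

For the lower bound, put $\varepsilon_1=\varepsilon$ if $\delta=0$, and $\varepsilon_1=2\varepsilon^2/\delta$ if $\delta>0$. Rescale a problem from Theorem 4.1, or from Theorem 4.2, to a five-dimensional cube of side $n^{-1/2}$. We choose it so that the rescaled problem stalls for $c\,\varepsilon_1^{-d}$ steps at level $\varepsilon_1$. Add $n-5$ variables in $[0,n^{-1/2}]$ that do not occur in $\Psi$, and start them at their midpoints. This settles the case $\delta=0$.

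If $\delta>0$, start the sixth variable at 0 instead, and add $\frac12x_6^2-2\varepsilon x_6$ to $\Psi$. At each iterate up to the stall, $\|\bar g_P\|\ge\|\bar g_I^C\|=2\varepsilon$ and
$$\Psi(x^k)-\Psi(\Phi(x^k))\le2\varepsilon^2=\delta\varepsilon_1\le\delta\|\bar g_I(x^k)\| .$$
So (2.3) fails, and the algorithm remains in the face $x_6=0$. There it performs the same $c\,\varepsilon_1^{-d}$ inner steps. $\square$

## 6 Conclusions

(a) With retards bounded by $m$, the convergence theorems of [4] for convex problems can be strengthened to a complexity bound that is independent of the conditioning. The exponent of that bound must grow like $4m^2$, and like $8m^2$ when the degeneracy test is used. Already for the Barzilai-Borwein method, the $O(1/\varepsilon)$ bound of conjugate gradients is false.

(b) The examples exploit the fact that Step 2 waits for descent without any limit. Suppose instead that Step 2 demands the decrease in Proposition 2.1, and restarts from $x^k$ with an exact gradient step after $M$ unsuccessful inner steps. Then that proposition applies, at a cost of at most $M+1$ inner steps per iteration. Our examples are asymptotic and assume exact arithmetic, so they are consistent with the good performance reported in [4].

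(c) We have not determined the exact exponent for a given $m$. For the Barzilai-Borwein method with $\delta=0$, Theorem 5.1 places it between 5 and 126. For $m\ge2$, the five-variable example uses a specially chosen sequence of retards. The sharp exponents for the constant retard $\nu(j)=\max\{0,j-m\}$, and for random retards, remain open.

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", *Annals of the Institute of Statistical Mathematics* 11 (1959) 1-16.

[2] B. Azmi and K. Kunisch, "Analysis and performance of the Barzilai-Borwein step-size rules for optimization problems in Hilbert spaces", arXiv:1806.10974, 2018.

[3] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods", *IMA Journal of Numerical Analysis* 8 (1988) 141-148.

[4] R. H. Bielschowsky, A. Friedlander, F. A. M. Gomes, J. M. Martínez and M. Raydan, "An adaptive algorithm for bound constrained quadratic minimization", IMECC-UNICAMP, Campinas, May 1997.

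[5] E. G. Birgin, G. N. Grapiglia and D. S. Marcondes, "Active-set Newton-MR methods for nonconvex optimization problems with bound constraints", arXiv:2508.20967, 2025.

[6] O. Burdakov, Y.-H. Dai and N. Huang, "Stabilized Barzilai-Borwein method", arXiv:1907.06409, 2019.

[7] Y.-H. Dai, "A new analysis on the Barzilai-Borwein gradient method", *Journal of the Operations Research Society of China* 1 (2013) 187-198.

[8] Y.-H. Dai and R. Fletcher, "On the asymptotic behaviour of some new gradient methods", *Mathematical Programming* 103 (2005) 541-559.

[9] Y.-H. Dai and R. Fletcher, "Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming", *Numerische Mathematik* 100 (2005) 21-47.

[10] Y.-H. Dai and L.-Z. Liao, "R-linear convergence of the Barzilai and Borwein gradient method", *IMA Journal of Numerical Analysis* 22 (2002) 1-10.

[11] A. Friedlander, J. M. Martínez, B. Molina and M. Raydan, "Gradient method with retards and generalizations", *SIAM Journal on Numerical Analysis* 36 (1999) 275-289.

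[12] A. Friedlander, J. M. Martínez and M. Raydan, "A new method for large-scale box constrained quadratic minimization problems", *Optimization Methods and Software* 5 (1995) 57-74.

[13] D. Li, X. Jiang and M. Hong, "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$", arXiv:2607.21579, 2026.

[14] D. Li and R. Sun, "On a faster R-linear convergence rate of the Barzilai-Borwein method", arXiv:2101.00205, 2021.

[15] A. S. Nemirovsky, "Information-based complexity of linear operator equations", *Journal of Complexity* 8 (1992) 153-175.

[16] M. Raydan, "On the Barzilai and Borwein choice of steplength for the gradient method", *IMA Journal of Numerical Analysis* 13 (1993) 321-326.

[17] S. Yang and Y.-X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces", arXiv:2608.07839, 2026.

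[18] D. Zhou, S. Ma and J. Yang, "AdaBB: adaptive Barzilai-Borwein method for convex optimization", arXiv:2401.08024, 2024.
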